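# Limits to Decoupling in a Tandem Fluid Network with Spectrally Positive Lévy Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how close to independent the two stationary workloads of a fluid tandem queue can be. The input is any non-deterministic spectrally positive Lévy process with finite mean, and $\gamma>1$ is the ratio of the spare capacities of the upstream and the downstream server. At all stable loads, the maximal correlation of the workloads lies between $\frac\pi4\gamma^{-1/2}$ and $\gamma^{-1/2}$. It equals $\gamma^{-1/2}$ for every compound Poisson input, and $\Gamma(\frac34)\pi^{-1/4}\gamma^{-1/2}$ for Brownian input. The total variation distance between the joint law and the product of its marginals is at most $\log\gamma/(\gamma-1)$, and $\alpha$-stable input with $\alpha\downarrow1$ shows that this bound is sharp for every $\gamma$. When only the downstream load tends to one, this distance has order $1/\gamma$ if and only if the input has finite variance. It has order $\log\gamma/\gamma$ if the jumps have a regularly varying tail of index $-\alpha\in(-2,-1)$.

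## 1 Introduction

In this paper we quantify the dependence between the stationary workloads $Q^{(1)}$ and $Q^{(2)}$ of two fluid queues in series. Work arrives at the upstream queue according to a spectrally positive Lévy process $J$. It is passed on at rate $r_1$, and it leaves the downstream queue at rate $r_2$, where $\mathbb EJ_1<r_2<r_1$. All our bounds are expressed in the ratio of spare capacities
$$\gamma=\frac{r_1-\mathbb EJ_1}{r_2-\mathbb EJ_1}.$$

The model goes back to Kella and Whitt [15]. Its transform is explicit, also for larger networks; see Dębicki, Dieker and Rolski [6] and the book [8]. Kella showed that the stationary law is not of product form outside trivial cases [14], and that the correlation coefficient of the workloads lies in $(0,1/\sqrt3)$ [13]. Koops, Boxma and Mandjes [16] distinguished two ways of approaching heavy traffic:

- Regime I: $r_1$ is fixed and $\epsilon=r_2-\mathbb EJ_1\downarrow0$, so that $\gamma$ grows like $1/\epsilon$;
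- Regime II: $\gamma$ is fixed and $\epsilon\downarrow0$.

They proved that the workloads become independent in Regime I, for finite-variance input and for two heavy-tailed classes. For finite-variance input in Regime II they found a limit with correlation coefficient $1/\sqrt{\gamma(\gamma+2)}$.

Dębicki, Kriukov and Mandjes [7] recently extended both limit theorems to tree networks. They assume that the Laplace exponent of the centered input behaves like a power at the origin, which allows infinite variance. Decoupling in generalized Jackson networks is treated in [5].

The decoupling results of [7, 16] are statements of weak convergence, without a rate. We ask how far they can be strengthened. To this end we use two measures of dependence that require neither moments nor a scaling: the maximal correlation $R$, and the total variation distance $D$ between the joint law and the product of its marginals. The correlation formula above suggests that dependence decays like $1/\gamma$. This turns out to be false for $R$ under every input, and false for $D$ under every infinite-variance input. For non-deterministic $J$ with finite mean, we prove the following.

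- For every input and all stable rates, $\frac\pi4\gamma^{-1/2}\le R\le\gamma^{-1/2}$. Decoupling in Regime I therefore holds for all inputs, but in this sense its rate is always $\sqrt\epsilon$.
- For every input of bounded variation, $R=\gamma^{-1/2}$ exactly. For Brownian input, and hence for the Regime II limit of [16], $R=\Gamma(\frac34)\pi^{-1/4}\gamma^{-1/2}$.
- For every $\gamma$, the supremum of $D$ over all inputs equals $\log\gamma/(\gamma-1)$.
- In Regime I, $D$ has order $\epsilon$ if and only if $\operatorname{Var}J_1<\infty$. If the jump tail is regularly varying with index $-\alpha\in(-2,-1)$, then $D$ has order $\epsilon\log(1/\epsilon)$. This covers both heavy-tailed classes of [16].

We start from a known representation of $Q^{(2)}$ as a geometric sum [6, 9]. The main new tool is a variance identity for such sums. When the summands have a non-increasing density, it removes a logarithmic factor from the bound given by the theorem of Dembo, Kagan and Shepp [10]. For exponential summands, the first summand and the sum form a Marshall–Olkin pair, whose maximal correlation was computed by Bücher and Staud [2]. Chang and Chen [3] list the few other laws for which $R$ is known.

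The model and the representation are given in Section 2. Section 3 treats the maximal correlation. Section 4 treats the total variation distance and ends with an extension to longer tandems. Section 5 lists what remains open, and Appendix A proves an inequality needed for Brownian input.

## 2 Lévy driven tandem queues

### 2.1 The model and two measures of dependence

Throughout, $J$ is a non-deterministic Lévy process without negative jumps and with $\mathbb E|J_1|<\infty$. We write
$$r_1=\mathbb EJ_1+r,\qquad r_2=\mathbb EJ_1+\epsilon,\qquad p=\frac1\gamma=\frac\epsilon r,\qquad q=1-p,$$
with $0<\epsilon<r$, so that $r_1-r_2=qr$. Let $X^{(i)}_t=J_t-r_it$. The pair $(Q^{(1)},Q^{(1)}+Q^{(2)})$ is distributed as $(\sup_tX^{(1)}_t,\sup_tX_t^{(2)})$.

The maximal correlation $R(U,V)$ is the supremum of $\operatorname{Corr}(f(U),k(V))$ over all $f,k$ for which both variances are finite and positive. Equivalently,
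$$R(U,V)^2=\sup_k\frac{\operatorname{Var}\mathbb E[k(V)\mid U]}{\operatorname{Var}k(V)}.$$
By $D(U,V)$ we denote the total variation distance between the law of $(U,V)$ and the product of its marginals, normalized to lie in $[0,1]$. Neither quantity changes when $U$ or $V$ is rescaled. If $U$ and $W$ are conditionally independent given $V$, we have the standard inequalities
$$R(U,W)\le R(U,V)R(V,W),\qquad D(U,W)\le D(V,W).\tag{1}$$
Without arguments, $R$ and $D$ refer to $(Q^{(1)},Q^{(2)})$.

Let $\phi(s)=\log\mathbb Ee^{-sX^{(1)}_1}$ and $\psi=\phi^{-1}$. If $J$ has Gaussian coefficient $\sigma^2$ and Lévy measure $\Pi$, then
$$\phi(s)=rs\,(1+H(s)),\qquad H(s)=\frac1r\Big(\frac{\sigma^2s}2+\int_0^\infty(1-e^{-sx})\,\Pi(x,\infty)\,dx\Big).$$
The function $H$ is strictly increasing and concave, with $H(0)=0$ and $H'(0+)=\operatorname{Var}J_1/(2r)$. It is bounded if and only if $J$ has bounded variation. Define
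$$\kappa(\theta,s)=\frac{\theta H(\theta)-sH(s)}{\theta-s},$$
extended by continuity to $\theta=s$. As $H$ is increasing and $H(s)/s$ is non-increasing,
$$\max\{H(s),H(\theta)\}\le\kappa(\theta,s)\le H(s)+H(\theta).\tag{2}$$

### 2.2 Useful results on transforms and geometric sums

We need two known results. The first is Thm. 12.11 of [8]. For the second, see Thms. VII.1 and VII.4 of [1].

**Theorem 2.1.** *For $s_1,s_2\ge0$,*
$$\mathbb Ee^{-s_1Q^{(1)}-s_2Q^{(2)}}=\frac{\epsilon s_2}{s_2-\psi(qrs_2)}\cdot\frac{\psi(qrs_2)-s_1}{qrs_2-\phi(s_1)}.$$

**Theorem 2.2.** *The passage times $\tau(x)=\inf\{t:X^{(1)}_t<-x\}$ form a subordinator with Laplace exponent $\psi$. If $M$ is the supremum of $X^{(1)}$ and $G$ the epoch at which it is attained, then for $s,z\ge0$,*
$$\mathbb Ee^{-sM-zG}=r\,\frac{\psi(z)-s}{z-\phi(s)}.$$

Let $\mu$ be the law of $G$, with transform $\hat\mu(z)=r\psi(z)/z$. Let $G_2,G_3,\dots$ have law $\mu$, and let $\mathbb P(N=n)=pq^{n-1}$ for $n\ge1$. These variables are independent of each other and of $(M,G)$. Put
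$$Z=G_2+\dots+G_N,\qquad S=G+Z.$$
Then $\mathbb Ee^{-zZ}=p/(1-q\hat\mu(z))$. If $F$ is the distribution function of $S$, then that of $Z$ is $F_Z=p+qF$ on $[0,\infty)$.

Parts (i) and (ii) of the next lemma are essentially contained in [6, 9], and part (iii) is the familiar log-concavity of scale functions. We include the short proofs.

**Lemma 2.3.**

*(i) $(Q^{(1)},Q^{(2)})$ is distributed as $(M,qrS)$.*

*(ii) Apart from a possible atom at $0$, the law $\mu$ has a non-increasing density $g$.*

*(iii) $F_Z$ is log-concave on $[0,\infty)$.*

*Proof.* With $z=qrs_2$, the first factor in Thm. 2.1 equals $rp/(1-q\hat\mu(z))$. Comparison with Thm. 2.2 gives (i).

If $\tau$ has drift $d$ and Lévy measure $\Lambda$, then $\hat\mu(z)=rd+r\int_0^\infty e^{-zt}\Lambda(t,\infty)\,dt$. This gives (ii).

For (iii), consider $Y_x=\tau(x)-x/(qr)$, a spectrally positive Lévy process with negative mean. By Thm. 2.2 applied to $Y$, its supremum has transform $p/(1-q\hat\mu(z))$, and so is distributed as $Z$. The process $Y$ passes a level $-a<0$ without overshoot, at a time $T_a$ say. The strong Markov property yields
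$$F_Z(y)=\mathbb P\Big(\sup_{x\le T_a}Y_x\le y\Big)F_Z(y+a).$$
Hence $\log F_Z(y+a)-\log F_Z(y)$ is non-increasing in $y$ for each $a>0$. Since $F_Z$ is continuous on $[0,\infty)$, (iii) follows. $\square$

Thus $R=R(M,S)$ and $D=D(M,S)$, where $M$ and $S$ are conditionally independent given $G$. In terms of $H$,
$$\mathbb Ee^{-sM-\phi(\theta)G}=\frac1{1+\kappa(\theta,s)},\qquad
\mathbb Ee^{-sM-\phi(\theta)S}=\frac{p\,(1+H(\theta))}{(p+H(\theta))(1+\kappa(\theta,s))}.\tag{3}$$
In particular,
$$\mathbb Ee^{-sM}=\frac1{1+H(s)},\qquad\mathbb Ee^{-\phi(\theta)S}=\frac p{p+H(\theta)}.\tag{4}$$

## 3 Maximal correlation

We begin with compound Poisson input, where the answer is simplest. Section 3.2 shows that general input changes it by at most a factor $\pi/4$. Section 3.3 finds the exact factor for Brownian input.

### 3.1 Compound Poisson input

**Proposition 3.1.** *Let $J$ be compound Poisson or, more generally, of bounded variation. Then $R=\gamma^{-1/2}$, and this value is attained by the indicators of $\{Q^{(1)}=0\}$ and $\{Q^{(2)}=0\}$.*

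The difficulty is to show that no other pair of functions does better. This is the content of the following lemma, which holds for every input and uses only Lemma 2.3(ii).

**Lemma 3.2.** $R(G,S)\le\sqrt p$.

*Proof of Lemma 3.2.* Let $k$ be a finite linear combination of the functions $x\mapsto e^{-zx}$, $z\ge0$. Such functions are dense in $L^2(dF)$. Put $u(x)=\mathbb Ek(x+Z)$, so that $u(G)=\mathbb E[k(S)\mid G]$. Let $G'$ have law $\mu$ and be independent of $(G,Z)$. We claim that
$$p\operatorname{Var}k(S)-\operatorname{Var}u(G)=\frac qp\,\mathbb E\Big[\big(u(Z+G)-u(Z+G+G')\big)\big(u(Z+G')-u(Z+G+G')\big)\Big].\tag{5}$$

Both sides are quadratic forms in $k$, so it suffices to compare the associated bilinear forms at $e^{-zx}$ and $e^{-wx}$. Write $a=\hat\mu(z)$, $b=\hat\mu(w)$ and $c=\hat\mu(z+w)$. The corresponding functions $u$ are $pe^{-zx}/(1-qa)$ and $pe^{-wx}/(1-qb)$. After division by $p^2/((1-qa)(1-qb))$, the two sides become
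$$\frac{c(1-qa)(1-qb)}{1-qc}-pab-(c-ab)\qquad\text{and}\qquad\frac{q(a-c)(b-c)}{1-qc}.$$
These are equal, which proves (5).

It remains to show that the right-hand side of (5) is non-negative. Condition on $Z$, and set $d(x,y)=(u(Z+x)-u(Z+y))^2$. We use the identity $2(A-C)(B-C)=(A-C)^2+(B-C)^2-(A-B)^2$ and the symmetry between $G$ and $G'$. The conditional expectation of the product in (5) then equals
$$\mathbb E\,d(G,G+G')-\mathbb E\big[d(G,G');\,G<G'\big]=\int_{[0,\infty)}\mu(dx)\int_x^\infty\big(g(y-x)-g(y)\big)\,d(x,y)\,dy.$$
An atom of $G'$ at $0$ contributes nothing here, because $d(x,x)=0$. The integrand is non-negative since $g$ is non-increasing. Hence $\operatorname{Var}u(G)\le p\operatorname{Var}k(S)$. $\square$

*Proof of Proposition 3.1.* By (1) and Lemma 3.2, $R\le\sqrt p$. Let $h=H(\infty)<\infty$. From (4),
$$\mathbb P(M=0)=\frac1{1+h},\qquad\mathbb P(S=0)=\frac p{p+h}.$$
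Letting $\theta\to\infty$ in (3) gives $\mathbb E[e^{-sM};S=0]=\mathbb P(S=0)$, so $M=0$ almost surely on $\{S=0\}$. The squared correlation of the two indicators is therefore
$$\frac{\mathbb P(S=0)}{\mathbb P(S>0)}\cdot\frac{\mathbb P(M>0)}{\mathbb P(M=0)}=\frac ph\cdot h=p.\qquad\square$$

**Remark 3.3.** By [10], a sum of $n$ i.i.d. terms has maximal correlation at most $n^{-1/2}$ with its first term. Conditioning on $N$ thus gives only $R(G,S)^2\le\mathbb E[1/N]=\log\gamma/(\gamma-1)$. For arbitrary summands this cannot be improved. Indeed, if they take the values $1$ and $\sqrt2$, then $S$ determines $N$, and $\mathbb E[G\mid S]=S/N$ has variance $\mathbb E[1/N]\operatorname{Var}G$.

### 3.2 General input

**Proposition 3.4.** *For every input $J$ and all $0<\epsilon<r$,*
$$\frac\pi4\,\gamma^{-1/2}\le R\le\gamma^{-1/2}.$$

With unbounded variation, the workloads have no atom at zero. We replace the indicators by analogues of the near-extremal functions in Hilbert's inequality [12, Ch. IX]. For a positive continuous function $w(u,v)$ that is homogeneous of degree one, put
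$$C(w)=\int_0^\infty\frac{dt}{\sqrt t\;w(1,t)}.$$

**Lemma 3.5.** *Suppose that $H(\infty)=\infty$. Let $w_1,w_2$ be two such functions, with $C(w_1),C(w_2)<\infty$, such that for all $s,\theta>0$,*
$$H(s+\theta)\ge w_1(H(s),H(\theta)),\qquad H\big(\psi(\phi(s)+\phi(\theta))\big)\ge w_2(H(s),H(\theta)).$$
*Then $R\ge\pi\sqrt p\,\big/\sqrt{C(w_1)C(w_2)}$.*

*Proof of Lemma 3.5.* For $a>0$ and $K>1$, define
$$f(x)=\int_a^{aK}e^{-H^{-1}(u)x}\frac{du}{\sqrt u},\qquad k(y)=\int_a^{aK}e^{-\phi(H^{-1}(v))y}\frac{dv}{\sqrt v},\qquad I_K(w)=\int_1^K\!\!\int_1^K\frac{du\,dv}{\sqrt{uv}\;w(u,v)}.$$
By (4), both $\mathbb Ef(M)$ and $\mathbb Ek(S)$ are at most $2/\sqrt a$. By (4), the hypotheses and homogeneity,
$$\mathbb Ef(M)^2\le I_K(w_1),\qquad\mathbb Ek(S)^2\le p\,I_K(w_2).$$
By (2) and (3),
$$\mathbb E[f(M)k(S)]\ge p\int_1^K\!\!\int_1^K\frac{du\,dv}{\sqrt{uv}\,(a^{-1}+u+v)}.$$
Letting $a\to\infty$ gives $R\ge\sqrt p\,I_K(u+v)/\sqrt{I_K(w_1)I_K(w_2)}$. The substitution $v=ut$ shows that
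$$I_K(w)=\int_{1/K}^K\frac{\log K-|\log t|}{\sqrt t\;w(1,t)}\,dt\sim C(w)\log K\qquad(K\to\infty).$$
Since $C(u+v)=\pi$, the lemma follows. $\square$

*Proof of Proposition 3.4.* The upper bound follows from (1) and Lemma 3.2. For the lower bound we may assume $H(\infty)=\infty$, by Prop. 3.1. Monotonicity allows the choice $w_1=w_2=\max\{u,v\}$ in Lemma 3.5, for which $C=4$. $\square$

### 3.3 Brownian input

Define $c_B=\Gamma(\frac34)\pi^{-1/4}=0.9204\ldots$

**Proposition 3.6.** *If $J$ is a Brownian motion with drift, then $R=c_B\gamma^{-1/2}$.*

Here we also have to account for the information lost in passing from $G$ to $M$.

**Lemma 3.7.** *For Brownian input, $R(M,G)\le c_B$.*

*Proof of Lemma 3.7.* We show that a two-step conditional expectation contracts a suitable Lipschitz norm. Deducing an $L^2$ bound from such a contraction is a standard device; see [4].

By scaling, take $\sigma=r=1$, so that $\phi(s)=s+s^2/2$. By Thm. 2.2, $M$ is exponential with rate $2$, and $\mathbb E[e^{-\phi(\theta)G}\mid M=x]=e^{-\theta x}$. The joint density of $(M,G)$ is therefore
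$$\frac{2x}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(x+t)^2}{2t}\Big),\qquad x,t>0.$$
Let $Af(t)=\mathbb E[f(M)\mid G=t]$ and $A^*k(x)=\mathbb E[k(G)\mid M=x]$, and put $T=A^*A$. The mixed derivative of the log-density is $x/t^2>0$. Both families of conditional laws thus have monotone likelihood ratios, so $A$, $A^*$ and $T$ map non-increasing functions to non-increasing functions.

*Step 1: a comparison function.* Let
$$f_0(x)=x^{-1/2},\qquad k_0(t)=\frac1{\sqrt\pi}\int_0^\infty\theta^{-1/2}e^{-t\phi(\theta)}d\theta,$$
so that $A^*k_0=f_0$. Put $y=\sqrt t$ and
$$P_a(y)=\int_0^\infty v^ae^{-v^2/2-yv}dv,\qquad m_a=\frac{P_{a+1}}{P_a},\qquad\Delta=m_1-m_{1/2}.$$
The substitutions $x=yv$ and $\theta=v/y$ give
$$Af_0=y^{-1/2}P_{1/2}/P_1,\qquad k_0=(\pi y)^{-1/2}P_{-1/2}.$$
In particular $Af_0=O(1+t^{-1/4})$, so $Tf_0$ is finite.

We have $P_a'=-P_{a+1}$ and $\frac12P_{-1/2}=P_{3/2}+yP_{1/2}$. Moreover,
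$$m_{1/2}(0)=\frac{\sqrt2\,\Gamma(\frac54)}{\Gamma(\frac34)}=\frac{\sqrt\pi}{2c_B^2}=1.046\ldots$$
It follows that
$$-\frac{d}{dy}Af_0=\frac{P_{1/2}}{2y^{3/2}}\cdot\frac{1-2y\Delta}{P_1},\qquad-\frac d{dy}\,c_B^2k_0=\frac{P_{1/2}}{2y^{3/2}}\cdot\frac{m_{1/2}+2y}{m_{1/2}(0)}.$$
By Lemma A.1, $c_B^2k_0-Af_0$ is non-increasing. Applying $A^*$ shows that $c_B^2f_0-Tf_0$ is non-increasing.

*Step 2: contraction.* Let $\mathcal C$ be the class of bounded functions $f$ with $|f(x)-f(x')|\le|f_0(x)-f_0(x')|$ for all $x,x'$. Equivalently, both $f_0+f$ and $f_0-f$ are non-increasing. For $f\in\mathcal C$, the functions
$$c_B^2f_0\pm Tf=(c_B^2f_0-Tf_0)+T(f_0\pm f)$$
are non-increasing. So $c_B^{-2}Tf\in\mathcal C$, and by induction $c_B^{-2n}T^nf\in\mathcal C$.

If also $\mathbb Ef(M)=0$, then $T^nf(M)$ has mean zero, and hence $\mathbb E|T^nf(M)|\le2c_B^{2n}\,\mathbb Ef_0(M)<\infty$. The operator $T$ is self-adjoint and non-negative on $L^2$ of the law of $M$. Jensen's inequality for its spectral measure gives
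$$\Big(\frac{\langle f,Tf\rangle}{\|f\|_2^2}\Big)^n\le\frac{\langle f,T^nf\rangle}{\|f\|_2^2}\le\frac{2\|f\|_\infty\,\mathbb Ef_0(M)}{\|f\|_2^2}\,c_B^{2n}.$$
Taking $n$-th roots and letting $n\to\infty$ yields $\|Af\|_2^2\le c_B^2\|f\|_2^2$. After centering, every smooth function with compact support in $(0,\infty)$ is a multiple of a member of $\mathcal C$. The bound therefore extends to all centered $f\in L^2$. $\square$

*Proof of Proposition 3.6.* The upper bound follows from (1) and Lemmas 3.2 and 3.7.

For the lower bound we use Lemma 3.5. Since $H$ is linear, we may take $w_1=u+v$. Furthermore, $\phi$ is proportional to $H+H^2$. With $u=H(s)$ and $v=H(\theta)$, the number $w=H(\psi(\phi(s)+\phi(\theta)))$ thus solves $w+w^2=u+v+u^2+v^2$. This forces $w\ge w_2:=\sqrt{u^2+v^2}$. Finally,
$$C(w_1)=\pi,\qquad C(w_2)=\frac{\Gamma(\frac14)^2}{2\sqrt\pi}=\frac\pi{c_B^2},$$
where we used $\Gamma(\frac14)\Gamma(\frac34)=\pi\sqrt2$. Hence $R\ge c_B\sqrt p$. $\square$

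**Example 3.8.** One of the experiments in [16] has compound Poisson input with loads $0.5$ and $0.99$, so that $\gamma=99$. The Brownian correlation coefficient $1/\sqrt{\gamma(\gamma+2)}$ is then $0.010$. The maximal correlation is about ten times larger: it is $0.101$ in the actual system and $0.093$ in its Brownian approximation.

## 4 Total variation distance

Unlike the maximal correlation, the order of $D$ depends on the tail of the input. We first prove a universal bound and show that it is sharp. We then compare finite and infinite variance in Regime I.

### 4.1 General input

**Proposition 4.1.** *For every input $J$, all $0<\epsilon<r$ and all $s>0$,*
$$\frac1\gamma\cdot\frac{H(s)^2}{(1+2H(s))(1+H(s))^2}\le D\le D(G,S)\le\frac{\log\gamma}{\gamma-1}.$$

*Proof.* The function $e^{-sx-\phi(s)y}$ takes values in $[0,1]$. So (2)–(4) give, with $H=H(s)$,
$$D\ge\operatorname{Cov}\big(e^{-sM},e^{-\phi(s)S}\big)\ge\frac{p(1+H)}{p+H}\Big(\frac1{1+2H}-\frac1{(1+H)^2}\Big).$$
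This implies the first inequality. The second is (1).

For the third, we construct a measure lying below both the law of $(G,S)$ and the product of its marginals. By Lemma 2.3, on $(0,\infty)$ the variable $Z$ has density $F_Z\nu$ with $\nu$ non-increasing, and $S$ has density $F_Z\nu/q$. On $\{y>x\}$ the joint law and the product law are, respectively,
$$\mu(dx)\,F_Z(y-x)\,\nu(y-x)\,dy\qquad\text{and}\qquad q^{-1}\mu(dx)\,F_Z(y)\,\nu(y)\,dy.$$
Both dominate $\mu(dx)F_Z(y-x)\nu(y)\,dy$, whose mass is
$$\int_0^\infty F(y)\nu(y)\,dy=\int_{F(0)}^1\frac{qu}{p+qu}\,du.$$
At the origin, both laws have mass at least
$$\mu(\{0\})F(0)=\frac{F(0)^2}{p+qF(0)}\ge\int_0^{F(0)}\frac{qu}{p+qu}\,du.$$
Consequently,
$$D(G,S)\le1-\int_0^1\frac{qu}{p+qu}\,du=\frac pq\log\frac1p=\frac{\log\gamma}{\gamma-1}.\qquad\square$$

In Regime II we have $H(\infty)>1$ for all small $\epsilon$. Choosing $s$ with $H(s)=1$ then gives $D\ge1/(12\gamma)$, whatever the input.

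### 4.2 $\alpha$-stable Lévy motion

The next result shows that the upper bound of Prop. 4.1 cannot be lowered for any $\gamma$, not even in the Regime II limit.

**Proposition 4.2.** *Let $J$ be a spectrally positive $\alpha$-stable Lévy motion with $1<\alpha<2$. Then $D$ depends only on $\alpha$ and $\gamma$, and*
$$\lim_{\alpha\downarrow1}D=\frac{\log\gamma}{\gamma-1}.$$

*Proof.* Put $\beta=\alpha-1$. Rescaling space and time, we may assume $r=1$ and $H(s)=s^\beta$. This proves the first claim.

Let $\xi,\xi'$ be standard exponential variables, independent of each other and of $(M,G)$. For $x,y>0$, put $s=x^{-1/\beta}$ and $\theta=\psi(y^{-1/\beta})$. By (3),
$$\mathbb P\big((M/\xi)^\beta\le x,\ (G/\xi')^\beta\le y\big)=\frac1{1+\kappa(\theta,s)}.$$
Here $H(s)=1/x$, while $v=H(\theta)$ solves $v(1+v)^\beta=1/y$. Thus $v\to1/y$ as $\beta\downarrow0$. If $x\ne y$, then $\theta/s=(vx)^{1/\beta}$ tends to $0$ or $\infty$, and so $\kappa(\theta,s)\to1/\min\{x,y\}$. Since $\xi^\beta$ and $\xi'^\beta$ tend to $1$, the pair $(M^\beta,G^\beta)$ converges in law to $(V_1,V_1)$, where $\mathbb P(V_1\le x)=x/(1+x)$.

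The sum $S$ lies between its largest term and $N$ times that term, and $N^\beta\to1$. Therefore
$$(M^\beta,S^\beta)\to\Big(V_1,\max_{i\le N}V_i\Big)\quad\text{in law},$$
where the $V_i$ are i.i.d. and independent of $N$. The limit law gives the diagonal mass $\mathbb E[1/N]=\log\gamma/(\gamma-1)$, whereas the product of its marginals gives it mass zero. Total variation distance is lower semicontinuous under weak convergence. Hence $\liminf D\ge\log\gamma/(\gamma-1)$, and Prop. 4.1 completes the proof. $\square$

### 4.3 Finite variance versus heavy-tailed input

In Regime I the function $H$ and the law $\mu$ are fixed, and only $p$ varies.

**Proposition 4.3.** *Fix $J$ and $r$, and let $\epsilon\downarrow0$.*

*(i) If $\operatorname{Var}J_1<\infty$, then $\gamma D$ stays bounded away from $0$ and $\infty$.*

*(ii) If $\operatorname{Var}J_1=\infty$, then $\gamma D\to\infty$.*

*(iii) If $\Pi(x,\infty)$ is regularly varying at infinity with index $-\alpha$, where $1<\alpha<2$, then*
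$$1-\frac\alpha2\le\liminf\frac{\gamma D}{\log\gamma}\le\limsup\frac{\gamma D}{\log\gamma}\le1.$$

The lower bound in Prop. 4.1 tests the joint law at a single scale $s$. For (ii) and (iii) we need a test function that combines all scales.

**Lemma 4.4.** *For every input, $\gamma D\ge\frac12I(p)-1$, where*
$$I(p)=\int_0^\infty\frac{-sH''(s)}{(1+H(s))(p+H(s))}\,ds.$$

*Proof of Lemma 4.4.* The function $(x,y)\mapsto\int_0^\infty xe^{-sx-\phi(s)y}ds$ takes values in $[0,1]$. By (4), its mean under the product of the laws of $M$ and $S$ is
$$p\int_0^\infty\frac{H'}{(1+H)^2(p+H)}\,ds.$$
To find its mean under the joint law, differentiate (3) in $s$ and then put $\theta=s$. At that point $\partial_s\kappa=H'+\frac12sH''$, which is non-negative because $\phi$ is convex. Using $\kappa(s,s)\ge H(s)$, this mean is
$$p\int_0^\infty\frac{(1+H)(H'+\frac12sH'')}{(p+H)(1+\kappa(s,s))^2}\,ds\le p\int_0^\infty\frac{H'+\frac12sH''}{(1+H)(p+H)}\,ds.$$
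All integrals are finite, as $0\le-\frac12sH''\le H'$. Subtracting the two means gives
$$\frac Dp\ge\frac{I(p)}2-\int_0^\infty\frac{HH'}{(1+H)^2(p+H)}\,ds\ge\frac{I(p)}2-1.\qquad\square$$

*Proof of Proposition 4.3.* (i) The lower bound follows from Prop. 4.1. For the upper bound we use the Paley–Wiener theorem [11, Thm. 2.4.1]. It states that a signed measure $c\delta_0+\ell(t)\,dt$, with $c\ne0$ and $\ell\in L^1(0,\infty)$, has a convolution inverse of finite total variation if its Laplace transform has no zero in $\operatorname{Re}z\ge0$.

Since $\mathbb EG=\operatorname{Var}J_1/(2r^2)<\infty$, the measure $\lambda=\delta_0-\mu+\mathbb P(G>t)\,dt$ has this form. Its transform is
$$\hat\lambda(z)=\frac{(1+z)(1-\hat\mu(z))}z.$$
This equals $\mathbb EG>0$ at $z=0$. It does not vanish elsewhere in $\operatorname{Re}z\ge0$, because $\mu$ has a non-trivial absolutely continuous part. So $\|\lambda^{-1}\|$ is finite, and it does not depend on $p$.

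The difference between the laws of $Z$ and $x+Z$ has transform
$$\frac{p(1-e^{-zx})}{1-q\hat\mu(z)}=p\cdot\frac{(1+z)(1-e^{-zx})}z\cdot\frac1{\hat\lambda(z)}\cdot\big(1-\mathbb Ee^{-zS}\big).$$
The last three factors are transforms of measures of norm at most $2+x$, $\|\lambda^{-1}\|$ and $2$. Hence $d_{TV}(x+Z,Z)\le p(2+x)\|\lambda^{-1}\|$. Also $d_{TV}(Z,S)\le p$, because $F_Z=p+qF$. We conclude that
$$D\le D(G,S)=\int d_{TV}(x+Z,S)\,\mu(dx)\le p\big(1+(2+\mathbb EG)\|\lambda^{-1}\|\big).$$

(ii) By Lemma 4.4 and monotone convergence, it suffices to show that $\int_0^1-sH''/H\,ds=\infty$. The function $\eta(s)=sH'(s)/H(s)$ takes values in $(0,1]$ and satisfies
$$-\frac{sH''}H=\frac{\eta(1-\eta)}s-\eta'.$$
Suppose the integral is finite. As $\eta$ is bounded, $\int_0^1\eta(1-\eta)\,ds/s$ is then finite too. It follows that $\eta(0+)$ exists and equals $0$ or $1$.

If $\eta(0+)=0$, then $\int_0^1\eta\,ds/s<\infty$. So $\log H$ is bounded near $0$, contradicting $H(0)=0$. If $\eta(0+)=1$, then $\int_0^1(1-\eta)\,ds/s<\infty$. So $H(s)/s$ is bounded near $0$, contradicting $\operatorname{Var}J_1=\infty$.

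(iii) We have $rH'(s)=\frac12\sigma^2+\int_0^\infty xe^{-sx}\Pi(x,\infty)\,dx$. By Karamata's theorem, $H'$ is regularly varying at $0$ with index $\alpha-2$. As $H''$ is monotone, the monotone density theorem gives $-sH''(s)\sim(2-\alpha)H'(s)$ as $s\downarrow0$. Substituting $u=H(s)$, we obtain $I(p)\sim(2-\alpha)\log(1/p)$. Now apply Lemma 4.4 and Prop. 4.1. $\square$

### 4.4 Longer tandems

Consider $n$ nodes with rates $r_1>\dots>r_n>\mathbb EJ_1$, and put $\gamma_k=(r_k-\mathbb EJ_1)/(r_{k+1}-\mathbb EJ_1)$. The stationary workloads can be represented jointly by $Q^{(1)}+\dots+Q^{(k)}=\sup_tX_t^{(k)}$, for $k\le n$; see [6].

**Corollary 4.5.** *Let $U_k=(Q^{(1)},\dots,Q^{(k)})$. For every input and every $k<n$,*
$$\frac\pi4\,\gamma_k^{-1/2}\le R(U_k,Q^{(k+1)})\le\gamma_k^{-1/2},$$
*with equality on the right if $J$ has bounded variation. The total variation distance between the law of $U_n$ and the product of its $n$ marginals is at most $\sum_{k<n}\log\gamma_k/(\gamma_k-1)$.*

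*Proof.* The pair $(Q^{(1)}+\dots+Q^{(k)},Q^{(k+1)})$ is the workload vector of a two-node tandem with rates $r_k,r_{k+1}$. Props. 3.1 and 3.4 therefore give the lower bounds.

Let $G$ be the epoch of the supremum of $X^{(k)}$. For $i\le k$ the supremum of $X^{(i)}$ is attained on $[0,G]$, so $U_k$ is a function of the path up to $G$. On the other hand,
$$Q^{(k+1)}=(r_k-r_{k+1})G+\sup_{t\ge0}\big(X^{(k+1)}_{G+t}-X^{(k+1)}_G\big).$$
The increments after $G$ are independent of the path up to $G$; see [6, Lemma 2.1]. By Lemma 2.3(i) and division of transforms, the last supremum is thus distributed as $(r_k-r_{k+1})Z$.

So $U_k$ and $Q^{(k+1)}$ are conditionally independent given $G$, and $(G,Q^{(k+1)})$ is distributed as $(G,S)$ up to scaling. By (1), Lemma 3.2 and Prop. 4.1 bound $R(U_k,Q^{(k+1)})$ and $D(U_k,Q^{(k+1)})$ from above. The last claim follows by summing over $k$ and using the triangle inequality. $\square$

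In particular, the workloads decouple in total variation whenever all $\gamma_k\to\infty$, uniformly over inputs. For tandems, this strengthens the complete decoupling result of [7] and removes its assumption on the Laplace exponent.

## 5 Discussion and concluding remarks

The asymptotic independence found in [16] extends to every spectrally positive input with finite mean, and it holds uniformly in two strong senses. The worst-case errors are exactly $\gamma^{-1/2}$ for the maximal correlation and $\log\gamma/(\gamma-1)$ for the total variation distance. No input improves the first by more than a factor $\pi/4$. In Regime I, the second can be improved to order $1/\gamma$ precisely when the variance is finite.

Two constants remain undetermined. By Props. 3.4 and 3.6, the infimum of $\sqrt\gamma\,R$ over all inputs lies between $\pi/4=0.785\ldots$ and $c_B=0.920\ldots$ We expect Brownian input to be the minimizer, but have not proved this. Likewise, Prop. 4.3(iii) gives the order of $D$ for regularly varying jumps, but not the leading constant.

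## Appendix A: An inequality for Gaussian integrals

We use $P_a$, $m_a$ and $\Delta$ as defined in the proof of Lemma 3.7. Integration by parts gives
$$P_1+yP_0=1,\qquad P_{a+2}+yP_{a+1}=(a+1)P_a\quad(a>-1).\tag{6}$$

**Lemma A.1.** *For all $y\ge0$,*
$$\frac{1-2y\Delta(y)}{P_1(y)}\le1+\frac75\,y\le\frac{m_{1/2}(y)+2y}{m_{1/2}(0)}.$$

*Proof.* The function $V_a=-m_a'$ is the variance of the density proportional to $v^ae^{-v^2/2-yv}$ on $(0,\infty)$, and so is positive. By (6),
$$V_a=a+1-m_a(m_a+y),\qquad\text{whence}\qquad V_a'=(2V_a-1)m_a+yV_a.$$
If $V_a$ exceeded $\frac12$ at some point, it would increase from there on, and $m_a$ would eventually become negative. Hence $0<V_a\le\frac12$. In particular $m_{1/2}(y)+2y\ge m_{1/2}(0)+\frac32y$. Since $m_{1/2}(0)<\frac{15}{14}$, the second inequality follows.

For the first inequality, put $b=y+m_1+m_{1/2}$. Then $\Delta'=b\Delta-\frac12$ and $b'\le1$. Because $\Delta$ is bounded,
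$$2\Delta(y)=\int_0^\infty\exp\Big(-\int_y^{y+t}b(s)\,ds\Big)dt\ge P_0(b(y))\ge\frac1{b(y)+1/b(y)}.$$
The last step uses $(1+b^2)P_0(b)-b=P_2(b)>0$, which follows from (6). In particular, $m_{1/2}<m_1$.

Write $m=m_1(y)$ and $w=m+y$. The bounds on $V_1$ say that $\frac32\le mw\le2$. Thus $1/b\le1/w\le\frac23m$, and
$$b+\frac1b\le\ell:=y+\frac83m,\qquad\ell=w+\frac53m\ge2\sqrt{\tfrac53mw}\ge\sqrt{10}.$$
By (6), $P_0=wP_1$, so that $1/P_1=1+yw$. Combining these facts,
$$\frac{1-2y\Delta}{P_1}\le\Big(1-\frac y\ell\Big)(1+yw)=\frac{\frac83m+\frac83\,y\,mw}{\ell}\le1+\frac{13y}{3\ell}\le1+\frac{13}{3\sqrt{10}}\,y.$$
As $13/(3\sqrt{10})<\frac75$, the proof is complete. $\square$

## References

[1] J. Bertoin (1996). *Lévy Processes*. Cambridge University Press.

[2] A. Bücher and T. Staud (2024). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661.

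[3] Y. Chang and Q. Chen (2024). On the maximal correlation of some stochastic processes. arXiv:2411.17109.

[4] M.-F. Chen (2005). *Eigenvalues, Inequalities, and Ergodic Theory*. Springer.

[5] J.G. Dai, P. Glynn and Y. Xu (2023). Asymptotic product-form steady-state for generalized Jackson networks in multi-scale heavy traffic. arXiv preprint.

[6] K. Dębicki, A.B. Dieker and T. Rolski (2007). Quasi-product forms for Lévy-driven fluid networks. *Mathematics of Operations Research* 32, 629–647. arXiv:math/0512119.

[7] K. Dębicki, N. Kriukov and M. Mandjes (2026). Lévy-driven queuing networks in multi-scale light and heavy traffic. arXiv:2602.04024.

[8] K. Dębicki and M. Mandjes (2015). *Queues and Lévy Fluctuation Theory*. Springer.

[9] K. Dębicki, M. Mandjes and M. van Uitert (2007). A tandem queue with Lévy input: a new representation of the downstream queue length. *Probability in the Engineering and Informational Sciences* 21, 83–107.

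[10] A. Dembo, A. Kagan and L.A. Shepp (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350.

[11] G. Gripenberg, S.-O. Londen and O. Staffans (1990). *Volterra Integral and Functional Equations*. Cambridge University Press.

[12] G.H. Hardy, J.E. Littlewood and G. Pólya (1952). *Inequalities*, 2nd ed. Cambridge University Press.

[13] O. Kella (1993). Parallel and tandem fluid networks with dependent Lévy inputs. *Annals of Applied Probability* 3, 682–695.

[14] O. Kella (2000). Non-product form of two-dimensional fluid networks with dependent Lévy inputs. *Journal of Applied Probability* 37, 1117–1122.

[15] O. Kella and W. Whitt (1992). A tandem fluid network with Lévy input. In *Queueing and Related Models*, Oxford University Press, 112–128.

[16] D.T. Koops, O.J. Boxma and M.R.H. Mandjes (2015). A tandem fluid network with Lévy input in heavy traffic. arXiv:1512.06679.
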